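\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Dyson's Logarithm as a Lower Bound for Level Fluctuations\\
in Generalized Gaussian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how rigid the spectrum of an $N\times N$ real symmetric ($\beta=1$) or
complex Hermitian ($\beta=2$) matrix can be when its random part has independent
centred Gaussian entries with freely chosen variances. Rigidity is measured by the
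variance of the level counting function, integrated over the energy.
(i) Suppose there is no deterministic part, the row sums of the variances are
bounded, and the level distribution has a limit. We prove that the integrated
variance is asymptotically at least $(\beta\pi^2)^{-1}\log N$ times the length of
the set on which the limiting density is positive. Nothing else is assumed about the
variances. The constant is sharp: among all choices with unit row sums, the standard
Gaussian ensembles are the most rigid to leading order.
(ii) For an arbitrary initial matrix we prove a finite-$N$ bound with the same
constant and with $N$ replaced by the transition parameter, provided the mean square
coupling of nearby levels is comparable to the largest variance.
(iii) Some such proviso is necessary. In a solvable complex Hermitian example the
transition parameter diverges while the variance stays below $2$ at every energy.
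\end{abstract}

\maketitle

\section{Introduction}

The energy levels of a complex quantum system fluctuate far less than independent
points. Let $n(E)$ be the number of eigenvalues of an $N\times N$ Hamiltonian that do
not exceed $E$. For independent levels its variance is of order $N$. For the Gaussian
orthogonal and unitary ensembles (GOE, $\beta=1$, and GUE, $\beta=2$), which describe
the equilibrium of Dyson's gas \cite{Dyson}, it is only $(\beta\pi^2)^{-1}\log N$ in
the bulk \cite{DM,Gus,ORourke}.

Shukla \cite{Shukla} considered $H=H_0+V$ with $V$ drawn from a generalized Gaussian
ensemble, in which the entries are independent and each has its own variance. She
argued that the levels still obey Dyson's Fokker--Planck equation, the variances
entering through one time-like parameter. The ensembles with $H_0=0$ would then lie on
the Brownian path from independent levels to the GOE or GUE. We do not use this
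equation, but we take a one-sided question from it. If the picture is even
qualitatively right, no choice of the $N(N+1)/2$ variances should give a spectrum
stiffer than the end point of the path. A softer spectrum is easy to obtain, since $j$
independent blocks multiply the variance by $j$. Can one obtain a stiffer one?

We show that, to leading order and after integration over the energy, one cannot. Let
$H_0=0$, let the row sums of the variances be bounded, and let the level distribution
have a limit whose absolutely continuous part has density $\rho$. Then
\begin{equation}
\liminf_{N\to\infty}\frac{1}{\log N}\int_\R\Var n(E)\,dE\ \ge\
\frac{|\{E:\rho(E)>0\}|}{\beta\pi^2},
\label{main}
\end{equation}
where $|\cdot|$ is Lebesgue measure. Equality holds for the GOE and the GUE. The
variances may be zero, may be of very different sizes, and may sit on any graph. We
deduce (\ref{main}) from a finite-$N$ inequality in which $H_0$ is arbitrary. That
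inequality is useful when nearby levels are coupled about as strongly as the largest
variance allows, and we show by an example that strong coupling alone is not enough.

The logarithm is already known to be universal in several mean-field classes. The
counting function of a Wigner matrix obeys a central limit theorem with the GOE or GUE
normalization \cite{Wigner}. The closest earlier result is that of Landon, Lopatto and
Sosoe \cite{LLS}. They extend this theorem to variances that all lie between $c/N$ and
$C/N$, assuming also that the vector Dyson equation has a bounded solution and a
regular one-cut density. Mesoscopic central limit theorems hold for related mean-field
models \cite{Meso}. For band matrices the variance of smoothed counts is known at
scales well above the level spacing \cite{EK}, and for general variances there are
limit theorems at the global scale \cite{Global}. Where these results apply they say
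more than an inequality. Those that reach the level spacing, however, rest on a local
law and on the stability of the Dyson equation, which are not available uniformly in
the variances. We know of no earlier bound such as (\ref{main}) that is free of
structural assumptions.

Three ingredients are borrowed. We write a variance as an integral of overlaps of two
correlated copies, as in the theory of superconcentration \cite{Chatterjee}. The
overlap satisfies a ladder equation of the kind used for band matrices \cite{EKYY}.
The imaginary part of the Dyson equation supplies a positive vector for the ladder
kernel, as in \cite{AEK}. Splitting off a small Gaussian part in order to reach short
scales is also familiar, for instance from \cite{LLS}. The new steps are a lower bound
on the trace of the ladder that needs no spectral gap, and a proof, without any
stability estimate, that the broadening of the levels persists down to almost the level
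spacing.

Section II gives the finite-$N$ inequality and reduces it to an estimate of one
overlap, which is calculated in section III. Section IV treats arbitrary variances and
proves (\ref{main}). Section V contains the example, and section VI lists what remains
open. Gaussian identities and two auxiliary estimates are collected in the appendices.

\section{Case of an Arbitrary Initial Matrix}

Let $S=(s_{ab})$ be a symmetric $N\times N$ matrix with nonnegative entries. We say
that $V$ has \emph{profile} $S$ if its entries on and above the diagonal are
independent centred Gaussians with the following variances. For $\beta=1$, $V$ is real
symmetric and $\Var V_{ab}=(1+\delta_{ab})s_{ab}$. For $\beta=2$, $V$ is Hermitian,
$\Var V_{aa}=s_{aa}$, and for $a\ne b$ the real and imaginary parts of $V_{ab}$ are
independent with variance $s_{ab}/2$. The GOE and GUE have $s_{ab}=1/N$.

Let $H=H_0+V$, where $H_0$ is real symmetric for $\beta=1$ and Hermitian for
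$\beta=2$. With $z=E+i\eta$, $\eta>0$, and $G=G(z)=(H-z)^{-1}$, put
\begin{equation}
\cV(I)=\int_I\Var n(E)\,dE,\qquad
w(z)=\sum_{a,b}s_{ab}\im G_{aa}\im G_{bb}.
\label{defs}
\end{equation}
Expanding in eigenvectors shows that $w/\pi^2$ measures the mean square coupling
between levels within about $\eta$ of $E$, in units of their squared spacing. It is
thus the usual transition parameter of a Brownian ensemble. In the bulk of the GOE or
GUE it is of order $N$.

We write $\|X\|$, $\|X\|_2$ and $\|X\|_1$ for the operator, Hilbert--Schmidt and trace
norms, $\|X\|_S^2=\sum_{ab}s_{ab}|X_{ab}|^2$, and $\sd$ for the standard deviation. In
this section and the next, $C$ denotes absolute constants.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $H_0$ be arbitrary, possibly random, and
independent of $V$. Suppose that $s_{ab}\le\Lambda/N^2$ for all $a,b$, where
$M^{304}\le\Lambda\le MN$ and $M\ge C$. Let $I$ be a bounded Borel set and $I^+$ its
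$1/M$-neighbourhood. If
\begin{equation}
\int_I\PP\{w(E+i\eta)\ge\Lambda/M\}\,dE\ \ge\ \ell
\qquad\text{whenever}\quad M^{10}\le N\eta\le\Lambda/M,
\label{hyp}
\end{equation}
then}
\begin{equation}
\cV(I^+)\ \ge\ \frac{1}{\beta\pi^2}\Bigl[\ell-\frac{C(1+|I|)}{M}\Bigr]
\log\frac{\Lambda}{M^{304}}.
\label{thm1}
\end{equation}

We have not optimized the powers of $M$. For fixed $I$, if $M\to\infty$,
$M=\Lambda^{o(1)}$ and $\ell\to|I|$, the right side is
$(|I|-o(1))(\beta\pi^2)^{-1}\log\Lambda$.

For $0\le\sigma\le1$ write $V=\sqrt{1-\sigma}\,V_1+\sqrt\sigma\,V_2$, where $V_1,V_2$
are independent copies of $V$, and let $\E_\sigma$ denote the average over $V_2$ alone.
The quantity $\E\|\E_\sigma G\|_S^2$ is the overlap of the resolvents of two matrices
that differ by a resampling of a fraction $\sigma$ of $V$. The logarithm in
(\ref{thm1}) comes from the fact that this overlap is at least about $1/\sigma$. We
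need this only in the following form, in which the size $N$ does not appear.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $H_0$ be non-random, $s_{ab}\le s$, $L\ge C$ and
$u=L^{-8}$. Suppose that at the point $z$
\begin{equation}
s\le L^{-56}\eta^2,\qquad s\,\E\im\tr G\le L^{10}\eta,\qquad
s\,\E w\ge L^{19}\eta^2 .
\label{three}
\end{equation}
Then $u\,\E\|\E_uG\|_S^2\ge1-C/L$.}

\medskip
\noindent\emph{Proof of Theorem 1.} Take a smooth function $0\le\chi\le1$ that is
supported in $I^+$ and equals $1$ within distance $1/(2M)$ of $I$. Define
\[
F(z)=\int\frac{\chi(x)n(x)}{x-z}\,dx .
\]
The Fourier transform of $1/(x-i\eta)$ is supported on a half-line and has modulus at
most $2\pi$. Since $\chi(n-\E n)$ is real, Plancherel's theorem gives
\[
\int_\R\E|F(E+i\eta)-\E F(E+i\eta)|^2\,dE\le2\pi^2\,\cV(I^+).
\]
On the other hand $F=\tr f(H)$ with $f'(x)=-\chi(x)/(x-z)$. Put $G^\chi=\chi(H)G$.
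Equation (\ref{varformula}), applied conditionally on $H_0$, gives
\[
\E|F-\E F|^2\ge\frac2\beta\int_0^1\E\|\E_\sigma G^\chi\|_S^2\,d\sigma .
\]
We use both inequalities at $\eta=1/N$. Each entry of $\E_\sigma G^\chi$ is the Cauchy
transform of a finite complex measure, so its norm in $L^2(dE)$ decreases as $\eta$
grows. Hence, for any choice of heights $\eta(\sigma)\ge1/N$,
\begin{equation}
\beta\pi^2\,\cV(I^+)\ \ge\ \int_0^1d\sigma\int_IdE\;
\E\|\E_\sigma G^\chi(E+i\eta(\sigma))\|_S^2 .
\label{scales}
\end{equation}

Set $L=M^4$. For $L^{68}/\Lambda\le\sigma\le L^{-8}$ choose
\[
\tau=L^8\sigma,\qquad \eta(\sigma)=\frac{\tau\Lambda M}{L^{10}N}.
\]
This height lies in the range of (\ref{hyp}). We apply Lemma 1 to the perturbation
$\sqrt\tau V_2$, keeping $H_0+\sqrt{1-\tau}V_1$ fixed. The profile is now $\tau S$, so
$s=\tau\Lambda/N^2$, and $w$ is replaced by $\tau w$. The first condition in
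(\ref{three}) holds because $\tau\Lambda\ge L^{76}$. The other two read
\begin{equation}
\E_\tau\im\tr G\le MN,\qquad \E_\tau w\ge\Lambda/M^2 .
\label{two}
\end{equation}
Since $\int\im\tr G\,dE=\pi N$, the first of these fails on a set of
$dE\times\PP$-measure at most $\pi/M$. By the conditional Markov inequality,
$\PP\{w\ge\Lambda/M,\ \E_\tau w<\Lambda/M^2\}\le1/M$. Thus (\ref{two}) holds, with
$E\in I$, on a set of measure at least $\ell-(\pi+|I|)/M$. A fraction $u$ of
$\sqrt\tau V_2$ is a fraction $u\tau=\sigma$ of $V$. The lemma therefore gives
\begin{equation}
\sigma\int_I\E\|\E_\sigma G\|_S^2\,dE\ \ge\ \ell-C(1+|I|)/M .
\label{onescale}
\end{equation}

For $E\in I$ we have $\|G-G^\chi\|\le2M$, and so
$\|\E_\sigma(G-G^\chi)\|_S^2\le4M^2\Lambda/N\le4M^3$. As $\sigma\le M^{-32}$, the
triangle inequality shows that (\ref{onescale}) holds for $G^\chi$ too, with a larger
$C$. Insert this in (\ref{scales}). The integral of $d\sigma/\sigma$ over the chosen
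range is $\log(\Lambda/L^{76})$, which gives (\ref{thm1}). \hfill$\square$

\section{Calculation of the Overlap}

We now prove Lemma 1. Dividing $H$ and $z$ by $\sqrt s$, we may assume $s=1$. Put
\[
\kappa=1/\eta\le L^{-28},\qquad A=L^{10},\qquad t=1-u .
\]
Let $e_b$ be the coordinate vectors, $f_b=\|Ge_b\|^2=\kappa\im G_{bb}$ and
$\bar f_b=\E f_b$. The hypotheses say that $\|G\|\le\kappa$, that
$\E\|G\|_2^2=\sum_b\bar f_b\le A$, and that $\E\sum s_{ab}f_af_b\ge A^2/L$. The
Poincar\'e inequality and (\ref{grad}) give $\Var f_b\le8\kappa^2\E f_b^2$, hence
$\sd f_b\le4\kappa\bar f_b$. Therefore
\begin{equation}
\E f_b^2\le4\bar f_b^2,\qquad \sum_{a,b}s_{ab}\bar f_a\bar f_b\ge\frac{A^2}{2L}.
\label{fbar}
\end{equation}

\emph{The averaged resolvent.} Let $m=\E G$ and define
\[
\Sigma=\diag\Bigl(\sum_bs_{ab}m_{bb}\Bigr)_a,\qquad
R=(H_0-z-\Sigma)^{-1},\qquad \Xi=\cS[G]-\Sigma,
\]
with $\cS$ as in (\ref{selfenergy}). Then $\Xi$ is the sum of
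$(2-\beta)S\circ G^T$, whose norm is at most $\|G\|_2$, and a centred diagonal matrix.
By the Poincar\'e inequality the entries of the latter have variance at most
$2\kappa^2A$. Hence $\E\|R\Xi\|_2^2\le CA\|R\|_2^2$.

The resolvent identity is $G=R-R(V+\Sigma)G$, and integration by parts gives
$\E VG=-\E\cS[G]G$. Thus $m-R=\E R\Xi G$, and
$\|m-R\|_2\le C\kappa\sqrt A\,\|R\|_2$. Since $\|m\|_2\le\sqrt A$, we obtain
\begin{equation}
\|R\|_2\le2\sqrt A,\qquad \|m-R\|_2\le C\kappa A,\qquad \|m-R\|_1\le CA^{3/2}.
\label{mR}
\end{equation}
Introduce
\[
P_{ab}=|R_{ab}|^2,\qquad y_b=\kappa\im R_{bb},\qquad
\gamma_a=1+\sum_bs_{ab}\bar f_b\in[1,1+A].
\]
We have $\im(z+\Sigma)=\eta\diag\gamma$, so
$\kappa\im R=R(\diag\gamma)R^*=R^*(\diag\gamma)R$. By (\ref{mR}),
$\sum_b|y_b-\bar f_b|\le C\kappa A^{3/2}\le1/2$. These two facts give
\begin{equation}
y=P\gamma=P^T\gamma,\qquad \tfrac12\le\gamma_a-(Sy)_a\le\tfrac32,\qquad
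\sum_by_b\le2A .
\label{ward}
\end{equation}
Let $T=SP$, and let $\one$ be the vector of ones. By (\ref{ward}),
$\one\le2(1-T)\gamma$ entrywise. Since $T$ has nonnegative entries,
\begin{equation}
\sum_{j\ge0}T^j\one\le2\gamma\le4A\,\one .
\label{neumann}
\end{equation}

\emph{The ladder equation.} Let $G_1,G_2$ be the resolvents for two perturbations of
profile $S$ that share the part $\sqrt t\,V_1$ and are otherwise independent. Put
$Y^b=G_1e_be_b^*G_2^*$ and $Q_{ab}=\E Y^b_{aa}$. Then
$\E\|\E_uG\|_S^2=\tr SQ$. Applying the resolvent identity to $G_1$ and integrating by
parts with (\ref{ibp}), we get
\[
\E Y^b=Re_be_b^*m^*+\E R\,\Xi_1Y^b+t\,\E R\,\cS[Y^b]G_2^*,
\]
where $\Xi_1=\cS[G_1]-\Sigma$. Let $\Delta^b=\diag((SQ)_{cb})_c$. We can rewrite the
last equation as $\E Y^b=R(e_be_b^*+t\Delta^b)R^*+\cE^b$, with
\begin{equation}
\cE^b=R(e_be_b^*+t\Delta^b)(m-R)^*+\E R\,\Xi_1Y^b
+t\,\E R\,(\cS[Y^b]-\Delta^b)G_2^* .
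\label{err}
\end{equation}

We bound the trace norms of the three terms, summed over $b$. By (\ref{fbar}),
$\E\|Y^b\|_1^2\le4\bar f_b^2$, so $\|\Delta^b\|\le2\bar f_b$. The first term therefore
contributes at most $(1+2A)\|R\|_2\|m-R\|_2\le C\kappa A^{5/2}$. The second
contributes at most $\kappa\,\E\|R\Xi_1\|_2\|G_2\|_2\le C\kappa A^{3/2}$.

In the third term, $\cS[Y^b]-\Delta^b$ is the sum of a centred diagonal matrix and
$(2-\beta)S\circ(Y^b)^T$. By the Poincar\'e inequality the diagonal entries have
variance at most $C\kappa^2\bar f_b^2$. That part contributes at most
$C\kappa\bar f_b\|R\|_2\sqrt A$ for each $b$, and the other part at most
$\kappa\|R\|_2\,\E\|Y^b\|_2$. Altogether $\sum_b\|\cE^b\|_1\le C\kappa A^{5/2}$.

Taking diagonal entries, we find $Q=P+tPSQ+\cE$, where $\cE_{ab}=\cE^b_{aa}$ and
$\sum_{ab}|\cE_{ab}|\le C\kappa A^{5/2}$. Hence $SQ=(1-tT)^{-1}(T+S\cE)$. By
(\ref{neumann}) the entries of $(1-tT)^{-1}S$ lie in $[0,4A]$. Since
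$u\kappa A^{7/2}\le1/L$, we arrive at
\begin{equation}
u\,\E\|\E_uG\|_S^2=u\tr T(1-tT)^{-1}+O(1/L).
\label{ladder}
\end{equation}

\emph{The trace of the ladder.} The matrix $T$ may have many eigenvalues near the unit
circle, and they need not be real. We therefore do not try to isolate one of them.
Instead we use that $T$ is similar to $\Pi=\Pi^S\Pi^P$, where
\[
\Pi^S_{ac}=\frac{s_{ac}y_c}{\gamma_a},\qquad
\Pi^P_{cb}=\frac{P_{cb}\gamma_b}{y_c}.
\]
Let $p_a=y_a\gamma_a/Z$ with $Z=\sum_ay_a\gamma_a$. By (\ref{fbar}),
\[
Z\ge\sum_a\bar f_a\gamma_a-\tfrac12(1+A)\ge\frac{A^2}{4L}.
\]
By (\ref{ward}), $\Pi^P$ is stochastic and preserves $p$, while $\Pi^S$ is
substochastic and reversible with respect to $p$. So $\Pi\one\le\one$ and
$p\Pi\le p$, and all three matrices are contractions of the real space $L^2(p)$. For
the rest of this section the scalar product $(\cdot,\cdot)$, adjoints and norms refer
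to this space.

Let $\Omega=\{a:\gamma_a\ge A/L^3\}$ and let $1_\Omega$ be the projection on these
sites. From (\ref{ward}),
\begin{equation}
(\one,(1-\Pi)\one)\le\frac{3A}{Z}\le12L^{-9},\qquad
p(\Omega^c)\le\frac{2A^2}{L^3Z}\le8L^{-2},
\label{loss}
\end{equation}
and, by reversibility,
\[
\|1_\Omega\Pi\|_2^2\le\|1_\Omega\Pi^S\|_2^2
=\sum_{a\in\Omega}\sum_c\Pi^S_{ac}\Pi^S_{ca}
\le\sum_c\frac{L^3y_c}{A}\le2L^3 .
\]
Define $X=(1_\Omega\Pi)^2$ and $W=u(1-t\Pi)^{-1}$. Then $\|X\|_1\le2L^3$ and
$0\le X\le\Pi^2$ entrywise. The matrix $W$ is a contraction with nonnegative entries,
and $(\phi,W\phi)\ge0$ for every $\phi$. Let $D$ be the diagonal matrix of the row
sums of $X$, so that $0\le D\le1$. Positivity of the entries gives
\begin{equation}
u\tr T(1-tT)^{-1}=\tr\Pi W\ge t\tr\Pi^2W\ge t\tr XWD .
\label{posit}
\end{equation}

We claim that $D$ can be replaced here by $X^*$. Let $\phi=W^*v$ with $\|v\|=1$. Then
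$(1-\Pi^*)\phi=u(v-\Pi^*\phi)$ has norm at most $2u$. By Jensen's inequality,
\[
\|(X-D)\phi\|^2\le\sum_{a,b}p_a(\Pi^2)_{ab}(\phi_b-\phi_a)^2
\le2(\phi,(1-\Pi^2)\phi)\le8u .
\]
Hence $\|W(X^*-D)\|\le\sqrt{8u}$, and the replacement costs at most
$\|X\|_1\sqrt{8u}\le C/L$.

Now evaluate $\tr XWX^*$ in an orthonormal basis containing $\one$. Every term is
nonnegative, so $\tr XWX^*\ge(X^*\one,WX^*\one)$. We have $0\le X^*\one\le\one$.
Together with $p\Pi\le p$ and (\ref{loss}) this gives
\[
\|\one-X^*\one\|^2\le1-(\one,X\one)\le2p(\Omega^c)+2(\one,(1-\Pi)\one)\le CL^{-2}.
\]
In the same way $(\one,\Pi^j\one)\ge1-12jL^{-9}$, so
$(\one,W\one)\ge1-12L^{-9}/u=1-12/L$. Thus $\tr XWX^*\ge1-C/L$. With (\ref{ladder})
and (\ref{posit}) this proves Lemma 1. \hfill$\square$

\section{Case of Arbitrary Variances}

When $H_0=0$, both the bound on the individual variances and the hypothesis
(\ref{hyp}) can be removed.

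\medskip
\noindent\textbf{Theorem 2.} \emph{For each $N$ let $H=V$ have a profile with
$\sum_bs_{ab}\le1$ for all $a$. Suppose that the empirical distribution of the
eigenvalues converges weakly in probability to a non-random probability measure $\mu$.
Let $\rho$ be the density of the absolutely continuous part of $\mu$. Then}
\begin{equation}
\liminf_{N\to\infty}\frac{\cV(\R)}{\log N}\ \ge\
\max\Bigl\{\frac{|\{\rho>0\}|}{\beta\pi^2},\
\frac{1}{2\beta\pi}\int|E|\,d\mu(E)\Bigr\}.
\label{thm2}
\end{equation}

The second bound shows that the growth is at least logarithmic unless $\mu$ is the
point mass at zero.

\medskip
\noindent\textbf{Corollary.} \emph{As $N\to\infty$, the infimum of $\cV(\R)$ over all
profiles with unit row sums and $H_0=0$ is $(4+o(1))(\beta\pi^2)^{-1}\log N$. The
profile $s_{ab}=1/N$ attains this value.}

\medskip
\noindent\emph{Proof of Theorem 2.} We may pass to a subsequence that realizes the
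lower limit and assume that $\cV(\R)\le C\log N$ along it. Fix $0<\epsilon<1/1000$ and
$0<\alpha<1$. Constants may now depend on these numbers and on the subsequence.

\emph{Large variances are rare.} By independence,
$\Var\tr V^2\ge2\sum_{ab}s_{ab}^2$. Also
\[
\tr V^2-\E\tr V^2=-2\int x\,(n(x)-\E n(x))\,dx .
\]
Since $\|\E V^2\|\le2$, the tail bound for matrix Gaussian series \cite{Tropp} gives
$\PP\{\|V\|\ge x\}\le2Ne^{-x^2/4}$. Hence $\Var n(x)\le2N^3e^{-x^2/4}$, and the region
$|x|>\log N$ contributes $o(1)$ to the integral in $L^2(\PP)$. The Cauchy--Schwarz
inequality on the remaining region yields $\sum_{ab}s_{ab}^2\le C\log^4N$.

Write $S=S'+S''$, where $S'$ keeps the entries not exceeding $s=N^{-1+\epsilon}$.
Split $V=V'+V''$ accordingly. The two parts are independent, and for large $N$
\begin{equation}
\E\|V''\|_2^2\le2\sum_{a,b}s''_{ab}\le\frac2s\sum_{a,b}s_{ab}^2\le N^{1-\epsilon/2}.
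\label{rare}
\end{equation}
We shall apply Theorem 1 with initial matrix $V''$, perturbation $V'$,
$\Lambda=N^{1+\epsilon}$ and $M=N^{2\epsilon}$. From now on $w$ is formed with $S'$.
We must show that $w\ge N^{1-\epsilon}$ at most energies of the bulk, for
$\eta_0\le\eta\le N^{-\epsilon}$, where $\eta_0=N^{-1+20\epsilon}$.

\emph{An approximate Dyson equation.} Let $\av{\cdot}$ be the average over the sites
$a$, and let a dot denote $d/dz$. In this section put
\[
g_a=G_{aa}=|g_a|e^{i\vartheta_a},\qquad y_a=\im g_a,\qquad
\varrho=\av y,\qquad q=\av{\sin\vartheta},
\]
with $0<\vartheta_a<\pi$. Define the remainder $r_a$ by
\begin{equation}
1+zg_a+g_a\sum_bs'_{ab}g_b=r_a,
\label{qve}
\end{equation}
and set $d_a=|r_a|+\eta|\dot r_a|+\eta|g_a|$ and $\delta=\av d$. Let $K$ be a fixed
bounded interval. It is shown in appendix B that, uniformly for $\eta_0\le\eta\le2$,
\begin{equation}
\E\int_K\av{|r|+\eta|\dot r|}^{1/2}dE\le CN^{-\epsilon/9},\qquad
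\int_K\av{|g|}\,dE\le C\log\frac4\eta .
\label{rem}
\end{equation}
In particular
\begin{equation}
\E\int_K\delta^{1/2}dE\le C\bigl(N^{-\epsilon/9}+\eta^{1/3}\bigr).
\label{delta}
\end{equation}
The remainder may be much larger than $\eta$, so we cannot compare $g$ with the exact
solution of the Dyson equation. We shall only use consequences of (\ref{qve}) that do
not require solving it.

Divide (\ref{qve}) by $g_a$, take the imaginary part and multiply by $|g_a|$. This
gives
\begin{equation}
-d_a\le|g_a|\,(S'y)_a-\sin\vartheta_a\le|r_a| .
\label{impart}
\end{equation}
With $c_{ab}=s'_{ab}y_ay_b$ it follows that
\begin{equation}
\Bigl|\sum_bc_{ab}-\sin^2\vartheta_a\Bigr|\le d_a,\qquad\text{hence}\qquad
\frac wN\ge q^2-\delta .
\label{wq}
\end{equation}
Equation (\ref{qve}) also gives $|zg_a|\le1+|r_a|+|g_a|(S'|g|)_a$. Multiply this by
$\sin\vartheta_a$, average over $a$, and use the symmetry of $S'$ and (\ref{impart}).
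The result is
\begin{equation}
|z|\,\varrho\le2q+2\av{|r|}.
\label{rhoq}
\end{equation}
This is a variant of the $2/|z|$ bound of \cite{AEK}. By (\ref{rhoq}), $q$ is bounded
below in the bulk at macroscopic $\eta$. By (\ref{wq}), it suffices to show that $q$
hardly changes as $\eta$ decreases.

\emph{Persistence of $q$.} Let $x_a=\eta\dot g_a/y_a$. The spectral theorem gives
$|x_a|\le1$. Divide (\ref{qve}) by $g_a$, differentiate in $z$ and multiply by
$\eta y_a$. We get
\[
\Bigl|\sum_bc_{ab}x_b-e^{-2i\vartheta_a}x_a\sin^2\vartheta_a\Bigr|\le d_a .
\]
Together with (\ref{wq}) and $c_{ab}=c_{ba}$, this implies
\[
\sum_{a,b}c_{ab}|x_b-e^{-2i\vartheta_a}x_a|^2
=2\sum_a\Bigl[|x_a|^2\sum_bc_{ab}
-\re\Bigl(e^{2i\vartheta_a}\overline{x_a}\sum_bc_{ab}x_b\Bigr)\Bigr]\le4N\delta .
\]
Since
$2|x_a\sin(\vartheta_a+\vartheta_b)|\le
|x_b-e^{-2i\vartheta_a}x_a|+|x_a-e^{-2i\vartheta_b}x_b|$, we conclude that
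\begin{equation}
\sum_{a,b}c_{ab}|x_a|^2\sin^2(\vartheta_a+\vartheta_b)\le4N\delta .
\label{phase}
\end{equation}
So $g_a$ can vary on the scale $\eta$ only if $g_ag_b$ is almost real for most of its
neighbours $b$. Away from $E=0$ this contradicts (\ref{qve}). To make this precise,
take the imaginary part of (\ref{qve}) itself, multiply by $|x_a|\sin\vartheta_a$ and
sum over $a$:
\[
|E|\sum_ay_a|x_a|\sin\vartheta_a\le N\delta
+\sum_{a,b}\frac{c_{ab}}{\sin\vartheta_b}\,|x_a\sin(\vartheta_a+\vartheta_b)| .
\]
Suppose $\delta\le1$, so that $\sum c_{ab}\le2N$. By the Cauchy--Schwarz inequality
and (\ref{phase}), the terms with $\sin\vartheta_b\ge\delta^{1/4}$ add up to at most
$CN\delta^{1/4}$. For the other $b$ we use
$\sum_ac_{ab}/\sin\vartheta_b=|g_b|(S'y)_b$ and (\ref{impart}). They contribute at
most $N(\delta^{1/4}+\delta)$. Thus
\begin{equation}
|E|\,\av{y|x|\sin\vartheta}\le C\delta^{1/4}.
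\label{key}
\end{equation}

Next, $\eta|\partial_\eta\vartheta_a|\le\eta|\dot g_a/g_a|=|x_a|\sin\vartheta_a$. From
(\ref{qve}) we have $1\le|r_a|^{1/2}+|g_a|^{1/2}(|z|+(S'|g|)_a)^{1/2}$. Multiply this
by $|x_a|\sin\vartheta_a$ and average. Since the row sums of $S'$ are at most one,
\[
\eta|\partial_\eta q|\le\delta^{1/2}
+\av{y|x|\sin\vartheta}^{1/2}\bigl(|z|+\av{|g|}\bigr)^{1/2}.
\]
For $\alpha\le|E|\le1/\alpha$ and $\eta\le2$, (\ref{key}) now gives
\[
\eta|\partial_\eta q|\le C\delta^{1/8}\bigl(1+\av{|g|}\bigr)^{1/2}.
\]
This holds for $\delta>1$ too, because the left side is at most $1$.

Let $I=\{E:\alpha\le|E|\le1/\alpha,\ \rho(E)\ge\alpha\}$. By H\"older's inequality,
(\ref{rem}) and (\ref{delta}),
\[
\E\int_I\eta|\partial_\eta q|\,dE
\le C\bigl(N^{-\epsilon/36}+\eta^{1/12}\bigr)\sqrt{\log(4/\eta)} .
\]
Integrating against $d\eta/\eta$, we obtain for each fixed $\eta_1\le1$
\begin{equation}
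\E\int_I\ \sup_{\eta_0\le\eta\le\eta_1}|q(E+i\eta)-q(E+i\eta_1)|\,dE
\le C\eta_1^{1/13}+o(1).
\label{persist}
\end{equation}

\emph{End of the proof.} Let $m_\mu$ be the Stieltjes transform of $\mu$. As
$N\to\infty$, $\varrho(E+i\eta_1)\to\im m_\mu(E+i\eta_1)$ in probability. As
$\eta_1\to0$, this limit tends to $\pi\rho(E)$ for almost every $E$. By (\ref{rhoq})
and (\ref{rem}), $q(E+i\eta_1)\ge\alpha^2$ for $E\in I$, outside a set whose
$dE\times\PP$-measure vanishes when $N\to\infty$ and then $\eta_1\to0$.

Equations (\ref{persist}), (\ref{delta}) and (\ref{wq}) now show that, uniformly for
$\eta_0\le\eta\le N^{-\epsilon}$,
\[
\int_I\PP\{w(E+i\eta)\ge\alpha^4N/8\}\,dE\ge|I|-o(1).
\]
So (\ref{hyp}) holds with $\ell=|I|-o(1)$, and Theorem 1 gives
\[
\beta\pi^2\,\cV(\R)\ge(|I|-o(1))(1-607\epsilon)\log N .
\]
Letting $\epsilon$ and $\alpha$ tend to zero proves the first bound in (\ref{thm2}).

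Finally, (\ref{rhoq}) and (\ref{rem}) at fixed $\eta\le2$ give $|z|\im m_\mu(z)\le2$.
Hence $\mu$ is absolutely continuous away from zero, and $|E|\rho(E)\le2/\pi$. It
follows that $\int|E|\,d\mu\le(2/\pi)|\{\rho>0\}|$, which gives the second bound.
\hfill$\square$

\medskip
\noindent\emph{Proof of the Corollary.} Consider a sequence of profiles with unit row
sums and $\cV(\R)\le C\log N$. The estimates (\ref{rare}) and (\ref{rem}) did not use
$\mu$, so they apply. Let $\eta=2$, and let $m_{sc}$ be the Stieltjes transform of the
semicircle law, which satisfies $1+zm_{sc}+m_{sc}^2=0$. Subtracting this from
(\ref{qve}),
\[
(z+m_{sc})(g_a-m_{sc})+g_a\bigl((S'g)_a-m_{sc}\bigr)=r_a .
\]
Here $|z+m_{sc}|\ge2$ and $|g_a|,|m_{sc}|\le1/2$. Hence
$\av{|g-m_{sc}|}\le\av{|r|}+N^{-1}\sum s''_{ab}$, which tends to zero in measure. So
the level distribution converges in probability to the semicircle law on $[-2,2]$, and
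Theorem 2 gives the lower bound. The value for the GOE and GUE is obtained in
appendix C. \hfill$\square$

\section{A Case Without Relaxation}

Theorem 1 compares $w$ with the largest variance. One might hope that a large value of
$w$ alone forces a variance of order $\log w$, whatever the initial matrix. This is
false.

Take $\beta=2$ and $N=2k$, and label the sites by pairs $(j,\pm)$ with $1\le j\le k$.
In terms of $2\times2$ blocks let
\begin{equation}
(H_0)_{jl}=i\sgn(j-l)\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
V_{jl}=\delta_{jl}\begin{pmatrix}0&\xi_j\\ \overline{\xi_j}&0\end{pmatrix},
\qquad \E|\xi_j|^2=s,
\label{example}
\end{equation}
where the $\xi_j$ are independent complex Gaussians. The matrix $i\sgn(j-l)$ appears
in the Russian doll model \cite{Doll}, and the solution below resembles that of Lloyd's
model \cite{Lloyd}.

\medskip
\noindent\textbf{Theorem 3.} \emph{For the matrices (\ref{example}), all $E\in\R$ and
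all $h>0$,
\begin{equation}
\sd n(E)\le1+\frac{s\sqrt N}{\pi},\qquad
\sd\,[n(E+h)-n(E)]\le2+\frac{h\sqrt N}{\pi}.
\label{thm3}
\end{equation}
If $s\le1$, then with probability tending to one $w(E+i\eta)\ge csN$ for all
$|E|\le1$ and $C/N\le\eta\le1$. Here $c,C>0$ are absolute constants.}

\medskip
For $s=N^{-1/2}$ the transition parameter is thus at least $c\sqrt N$, while
$\Var n(E)<2$ at every energy. For $s=1$ it is at least of order $N$, as in the GUE
itself. Even then the number of levels in any window of length at most $N^{-1/2}$ has
variance below $6$, although such a window can hold of order $\sqrt N$ levels. These
levels do not acquire the statistics of the GUE.

\medskip
\noindent\emph{Proof.} Let $J$ be the matrix all of whose $2\times2$ blocks are the
identity. It is positive semidefinite and has rank two. The matrix $H-z-iJ$ is block
triangular, with diagonal blocks $V_{jj}-z-i$.

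Switch on the two rank-one parts of $-iJ$ one after the other. Each step multiplies the
determinant by $1-i\theta\,v^*\hat Gv$, where $\theta$ runs from $0$ to $1$ and
$\hat G$ is the inverse of the matrix before the step. Since $\im\hat G\ge0$, this
factor has real part at least $1$. So each step changes $\im\tr\log$ by at most
$\pi/2$. Letting $\eta\to0$, we find
\[
\Bigl|n(E)-\frac N2-\frac1\pi\sum_{j=1}^k
\bigl[\arctan(E-|\xi_j|)+\arctan(E+|\xi_j|)\bigr]\Bigr|\le1 .
\]
The terms of the sum are independent. The $j$th term differs from $2\arctan E$ by at
most $|\xi_j|^2$, and $\E|\xi_j|^4=2s^2$. Its increment from $E$ to $E+h$ lies in
$[0,2h]$. This proves (\ref{thm3}).

Let $\tilde G=(H-z-iJ)^{-1}$. The difference $G-\tilde G$ has rank at most $2$ and
norm at most $2/\eta$, so $\sum_a|G_{aa}-\tilde G_{aa}|\le4/\eta$. The diagonal blocks
of $\tilde G$ are $(V_{jj}-z-i)^{-1}$. If $|\xi_j|\le2$, $|E|\le1$ and $\eta\le1$,
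both diagonal entries of such a block have imaginary part at least an absolute constant
$c_0>0$. With probability tending to one, $|\xi_j|\le2$ for at least $k/2$ blocks. In
all but $8/(c_0\eta)$ of them, both values of $\im G_{aa}$ are at least $c_0/2$.
Summing over these blocks gives the bound on $w$. \hfill$\square$

\section{Conclusion}

For centred Gaussian matrices with independent entries and bounded row sums, Dyson's
logarithm is a lower bound on the integrated level fluctuations, and its constant
cannot be improved. In this sense one half of the universality proposed in
\cite{Shukla} holds for every choice of the variances. For an arbitrary initial matrix
the same constant appears under the hypotheses of Theorem 1, and Theorem 3 shows that
a large transition parameter by itself does not suffice.

The Gaussian assumption cannot simply be dropped from Theorem 2. Put independent
entries $\pm2^{-1/2}$ on the edges of a cycle, so that the variances have unit row
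sums. Removing one edge changes $n(E)$ by at most one and leaves a path, whose spectrum
does not depend on the signs. Hence $\cV(\R)\le2\sqrt2$ for every $N$.

Several questions remain open. Our lower bounds are integrated over the energy, and we
have not proved a bound at a fixed energy. The Corollary concerns the leading order
only, so it does not identify the minimizing profile at finite $N$. The example of
section V is complex Hermitian, and we do not know whether a real symmetric one exists.

\appendix

\section{Gaussian identities}

Write $V=\sum_e\omega_eB_e$, with independent standard real Gaussians $\omega_e$ and
non-random Hermitian matrices $B_e$. The covariance of the entries is
$\E V_{ab}V_{cd}=s_{ab}(\delta_{ad}\delta_{bc}+(2-\beta)\delta_{ac}\delta_{bd})$.
Hence, for any matrix $X$,
\begin{equation}
\cS[X]:=\sum_eB_eXB_e=\diag\Bigl(\sum_bs_{ab}X_{bb}\Bigr)_a+(2-\beta)\,S\circ X^T,
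\label{selfenergy}
\end{equation}
where $\circ$ is the entrywise product, and
\begin{equation}
\sum_e|\tr XB_e|^2\le\frac2\beta\,\|X\|_S^2 .
\label{grad}
\end{equation}
Equality holds in (\ref{grad}) if $\beta=2$ or $X=X^T$.

For a smooth Lipschitz function $\Phi$ of $\omega$, the Gaussian interpolation formula
\cite{Chatterjee} states that
$\E|\Phi-\E\Phi|^2=\int_0^1\E|\E_\sigma\nabla\Phi|^2\,d\sigma$. It implies the
Poincar\'e inequality $\E|\Phi-\E\Phi|^2\le\E|\nabla\Phi|^2$. For $\Phi=\tr f(H)$ and
non-random $H_0$, it becomes
\begin{equation}
\E|\Phi-\E\Phi|^2=\frac2\beta\int_0^1\E\|\E_\sigma f'(H)\|_S^2\,d\sigma .
\label{varformula}
\end{equation}
For two standard Gaussian vectors $\omega^1,\omega^2$ with correlation $t$, the
Poincar\'e inequality holds with constant $2$, and
\begin{equation}
\E\,\omega^1_e\Phi=\E\Bigl(\frac{\partial\Phi}{\partial\omega^1_e}
+t\,\frac{\partial\Phi}{\partial\omega^2_e}\Bigr).
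\label{ibp}
\end{equation}
All derivatives in section III are computed from
$\partial G/\partial\omega_e=-GB_eG$.

\section{The remainder of the Dyson equation}

We prove (\ref{rem}). Let $\eta_0/2\le\eta\le3$. For every real $\lambda$,
\begin{equation}
\int_K\frac{dE}{|\lambda-z|}\le C\log\frac4\eta .
\label{logint}
\end{equation}
The second bound in (\ref{rem}) follows by the spectral theorem.

Let $G^{(a)}$ be the resolvent of $H$ with row and column $a$ deleted, padded with
zeros. Let $h=h'+h''$ be the $a$th column of $V'+V''$, with its diagonal entry set to
zero. Schur's formulas read
\[
G-G^{(a)}=\frac{Ge_ae_a^*G}{g_a},\qquad Ge_a=g_a\,(e_a-G^{(a)}h).
\]
The first gives $\|G-G^{(a)}\|_1\le1/\eta$. The second, with $1+zg_a=(VG)_{aa}$, gives
\[
r_a=(V''G)_{aa}
+g_a\Bigl[V'_{aa}-h'^*G^{(a)}h'+\sum_bs'_{ab}g_b\Bigr]-g_a\,h'^*G^{(a)}h'' ,
\]
and also $|g_a|\,\|G^{(a)}h''\|\le\|Ge_a\|+|g_a|\,\|G^{(a)}h'\|$.

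The vector $h'$ is independent of $(G^{(a)},h'')$, and its entries have variance at
most $s=N^{-1+\epsilon}$. We use Gaussian tails and the Hanson--Wright inequality
\cite{HW}. For each fixed $z$, outside an event of probability $N^{-10}$, they give for
all $a$
\begin{gather*}
|V'_{aa}|\le N^\epsilon\sqrt s,\qquad
\Bigl|h'^*G^{(a)}h'-\sum_bs'_{ab}G^{(a)}_{bb}\Bigr|\le N^\epsilon s\,\|G^{(a)}\|_2,\\
|h'^*G^{(a)}h''|\le N^\epsilon\sqrt s\,\|G^{(a)}h''\|,\qquad
\|G^{(a)}h'\|\le N^\epsilon\sqrt s\,\|G^{(a)}\|_2 .
\end{gather*}
Therefore
\[
|r_a-(V''G)_{aa}|\le CN^{2\epsilon}
\bigl[\,|g_a|\,(\sqrt s+s\|G\|_2+s/\eta)+\sqrt s\,\|Ge_a\|\,\bigr].
\]
Since $\|G\|_2^2=N\varrho/\eta$ and $N\eta\ge N^{20\epsilon}/2$, averaging over $a$
gives
\[
\av{|r|}\le N^{-1}\|V''G\|_1+CN^{-7\epsilon}(1+\varrho)(1+\av{|g|}).
\]
On the exceptional event we use $|r_a|\le CN^2$.

Let $\lambda_i,\psi_i$ be the eigenvalues and eigenvectors of $H$. Then
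$\|V''G\|_1\le\sum_i\|V''\psi_i\|/|\lambda_i-z|$ and
$\sum_i\|V''\psi_i\|\le\sqrt N\,\|V''\|_2$. By (\ref{logint}) and (\ref{rare}),
\begin{equation}
\E\int_K\frac{\av{|r|}}{1+\varrho}\,dE\le CN^{-\epsilon/4}\log N .
\label{rem2}
\end{equation}

Now let $\eta_0\le\eta\le2$. By Cauchy's formula, $\eta|\dot r_a(z)|$ is at most twice
the mean of $|r_a|$ on the circle of radius $\eta/2$ about $z$. On that circle
$\varrho\le3\varrho(z)$, by Harnack's inequality. Applying (\ref{rem2}) on a larger
interval, we see that it holds with $\eta|\dot r|$ in place of $|r|$. Since
$\int\varrho\,dE=\pi$, the Cauchy--Schwarz inequality gives the first bound in
(\ref{rem}).

\section{The standard ensembles}

For the GUE it suffices by symmetry to consider $E\ge0$. Lemma 2.3 of Gustavsson
\cite{Gus} states that
\[
\Var n(E)=\frac{1+o(1)}{2\pi^2}\log\bigl[N(1-E/2)^{3/2}\bigr]
\]
along any sequence $0\le E<2$ for which the argument of the logarithm diverges. This
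covers $0\le E\le2-N^{-1/2}$ uniformly.

For larger $E$ the variance is at most the mean number of levels above $E$, because the
process is determinantal. By Lemma 2.2 of \cite{Gus}, this mean is
$O(N(2-E)^{3/2}+1)$ for $2-N^{-1/2}\le E<2$. It is therefore $O(1)$ for $E\ge2$, and
by Gaussian concentration it is at most $Ne^{-cNE^2}$ for $E\ge3$. These energies
contribute $O(1)$. Hence $\cV_{\rm GUE}(\R)\le(2/\pi^2+o(1))\log N$.

For the GOE we use a theorem of Forrester and Rains \cite{FR}. Superimpose the spectra
of two independent GOE matrices of sizes $N$ and $N+1$, both with $s_{ab}=1/N$. The
even-numbered points then have the law of the GUE spectrum of size $N$.

The counting functions thus satisfy $n_1+n_2-2n_{\rm GUE}\in\{0,1\}$. This difference
is $0$ below both spectra and $1$ above them, so its integrated variance is $O(1)$. The
two integrated GOE variances therefore add up to at most $(8/\pi^2+o(1))\log N$. By
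Theorem 2 each is at least $(4/\pi^2-o(1))\log N$. So each equals
$(4/\pi^2+o(1))\log N$.

\begin{thebibliography}{99}

\bibitem{Dyson}
F.~J.~Dyson, J. Math. Phys. 3, 1191 (1962).

\bibitem{DM}
F.~J.~Dyson and M.~L.~Mehta, J. Math. Phys. 4, 701 (1963);
O.~Costin and J.~L.~Lebowitz, Phys. Rev. Lett. 75, 69 (1995).

\bibitem{Gus}
J.~Gustavsson, \emph{Gaussian fluctuations of eigenvalues in the GUE},
Ann. Inst. H. Poincar\'e Probab. Statist. 41, 151 (2005); arXiv:math/0401076.

\bibitem{ORourke}
S.~O'Rourke, J. Stat. Phys. 138, 1045 (2010).

\bibitem{Shukla}
P.~Shukla, \emph{Universal level dynamics of complex systems},
Phys. Rev. E 59, 5205 (1999).

\bibitem{Wigner}
P.~Bourgade and K.~Mody, Electron. J. Probab. 24 (2019);
B.~Landon and P.~Sosoe, Ann. Appl. Probab. 30, 2769 (2020).

\bibitem{LLS}
B.~Landon, P.~Lopatto and P.~Sosoe, \emph{Single eigenvalue fluctuations of general
Wigner-type matrices}, arXiv:2105.01178.

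\bibitem{Meso}
Y.~Li and Y.~Xu, arXiv:2001.08725;
V.~Riabov, arXiv:2301.01712;
L.~Erd\H{o}s and J.~Lee, arXiv:2607.05848.

\bibitem{EK}
L.~Erd\H{o}s and A.~Knowles, Commun. Math. Phys. 333, 1365 (2015).

\bibitem{Global}
S.~Chatterjee, Probab. Theory Relat. Fields 143, 1 (2009);
K.~Adhikari, I.~Jana and K.~Saha, arXiv:1901.09404.

\bibitem{Chatterjee}
S.~Chatterjee, \emph{Superconcentration and Related Topics} (Springer, 2014).

\bibitem{EKYY}
L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau and J.~Yin, Commun. Math. Phys. 323, 367 (2013).

\bibitem{AEK}
O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger, \emph{Quadratic vector equations on complex
upper half-plane}, Mem. Amer. Math. Soc. 261 (2019).

\bibitem{Tropp}
J.~A.~Tropp, Found. Comput. Math. 12, 389 (2012).

\bibitem{Doll}
A.~LeClair, J.~M.~Rom\'an and G.~Sierra, Phys. Rev. B 69, 020505 (2004).

\bibitem{Lloyd}
P.~Lloyd, J. Phys. C 2, 1717 (1969).

\bibitem{HW}
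M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-gaussian
concentration}, Electron. Commun. Probab. 18 (2013).

\bibitem{FR}
P.~J.~Forrester and E.~M.~Rains, in \emph{Random Matrix Models and Their
Applications}, MSRI Publ. 40, 171 (Cambridge University Press, 2001).

\end{thebibliography}

\end{document}
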